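\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\Ap}{A^{\text{p}}}
\newcommand{\Aa}{A^{\text{ave}}}
\newcommand{\Aps}{A^{\text{p}\ast}}
\newcommand{\Aas}{A^{\text{ave}\ast}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Peak Age Optimality for Information Gathering on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mobile agent that gathers updates from weighted ground terminals by walking on a connected, undirected mobility graph. Tripathi, Talak and Modiano gave a random walk that has optimal peak age and whose average age is within a factor $8\HH$ of optimal, where $\HH$ is its mixing time. We determine how far this guarantee can be improved by trajectories with unlimited memory and computation. If peak age must be within a factor $1+\eps$ of optimal, for $0\le\eps\le1$, the best factor that can be guaranteed for average age is $\Theta(\min\{\HH,\sqrt{\HH/\eps}\})$. In terms of the diameter $D$, for fixed $\eps>0$, it is $(c(\eps)+o(1))\sqrt{D/8}$, where $c(\eps)$ is the value of an explicit problem in three variables. The best factor that can be guaranteed for both metrics at once is $(1+o(1))(D/8)^{1/4}$. These bounds are worst case over graphs and weights. With equal weights and $0<\eps\le1$, the worst case factor is $\Theta(1/\eps)$. Our general upper bounds are existence results, obtained by modifying a trajectory of nearly optimal average age.
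\end{abstract}

\section{Introduction}
\label{sec:intro}
Drones, underwater vehicles and other mobile agents are used to collect measurements from terminals that cannot reach a base station on their own. The route of the agent decides how fresh these measurements are. Freshness is usually measured by age of information~\cite{kaul}, summarized either by its time average or by the average of its peaks~\cite{costa}.

Peak age is the easier metric to optimize, and it is often a good proxy for average age. In wireless scheduling under general interference constraints, for example, a peak age optimal stationary policy is within a factor $2$ of the optimal average age~\cite{talak}. We ask what it costs to insist on good peak age when the updates are collected by an agent moving on a graph.

Conflicts between freshness objectives have been studied in other systems. The optimizers of peak and average age in multi-path routing are compared in~\cite{liu}, and a tradeoff between age and delay in a single queue is proved in~\cite{agedelay}. Walks that minimize the largest weighted latency of a terminal, and related min-max costs, are approximated in~\cite{alamdari,kempe}. The choice of visit frequencies when switching takes time is a classical topic in polling systems~\cite{boxma}.

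Closest to our work is that of Tripathi, Talak and Modiano~\cite{ttm}, whose model we use. They showed that a single random walk is peak age optimal and factor-$8\HH$ average age optimal, where $\HH$ is its mixing time. They gave no lower bound that grows with $\HH$. The loss could therefore have been due to the analysis, or to the diffusive motion of a random walk. To our knowledge, no earlier result rules out that every graph has a trajectory within a constant factor of both optima.

We first show that the loss is inherent. Suppose that peak age must be within a factor $1+\eps$ of optimal, where $0\le\eps\le1$. On a suitably weighted ring, every such trajectory loses a factor
\[
\Omega\big(\min\{\HH,\sqrt{\HH/\eps}\}\big)
\]
in average age. We also prove a matching upper bound for all connected undirected graphs. So the order of the guarantee in~\cite{ttm} cannot be improved under exact peak age optimality, and a fixed slack improves $\HH$ to $\sqrt{\HH}$ and no further.

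We then find the worst case over graphs of diameter at most $D$, including the leading constant. For fixed $\eps>0$ the loss is $(c(\eps)+o(1))\sqrt{D/8}$, with $c(\eps)$ defined in~\eqref{eq:c}. The best factor that can be guaranteed for both metrics at once is $(1+o(1))(D/8)^{1/4}$. The main step is to show that no instance is asymptotically harder than a lollipop graph. The argument starts from a trajectory of nearly optimal average age, so we make no claim about running time.

Section~\ref{sec:model} gives the model. Lower bounds are proved in Section~\ref{sec:lower} and matching upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:sym} treats equal weights, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
An \emph{instance} is a connected undirected graph $G=(V,E)$ on $n\ge2$ terminals, with weights $w_i>0$. Graph distance is denoted by $d(i,j)$. In slot $t$ the agent is at terminal $m(t)$. Between slots it moves to a neighbor or stays where it is, as the walks in~\cite{ttm} do. Ages start at $1$ and evolve as
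\[
A_i(t+1)=\begin{cases}1,&\text{if } m(t)=i,\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\]

\subsection{Age Metrics}
The trajectory space $\mathbb{T}$ consists of all walks in which the long run fraction $f_i$ of slots spent at each terminal $i$ exists and is positive. A randomized policy is evaluated on its sample paths. Terminal $i$ has average age
\[
a_i=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N A_i(t).
\]
Its peak age is the long run mean of $A_i(t)$ over the slots with $m(t)=i$, which equals $1/f_i$. The network metrics are
\[
\Ap=\sum_{i\in V}\frac{w_i}{f_i}\qquad\text{and}\qquad \Aa=\sum_{i\in V}w_ia_i .
\]
Their infima over $\mathbb{T}$ are $\Aps$ and $\Aas$. Let $\pi_i=\sqrt{w_i}/\sum_j\sqrt{w_j}$. From~\cite[Theorems 3 and 5]{ttm},
\begin{equation}
\label{eq:known}
\Aps=\Big(\sum_{i}\sqrt{w_i}\Big)^2,\qquad \rho\triangleq\frac{\Aas}{\Aps}\ge\frac12 .
\end{equation}
Expanding the square gives
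\begin{equation}
\label{eq:chi}
\frac{\Ap}{\Aps}=\sum_i\frac{\pi_i^2}{f_i}=1+\sum_i\frac{(f_i-\pi_i)^2}{f_i},
\end{equation}
so a trajectory is peak age optimal exactly when $f=\pi$.

\begin{framed}
\begin{definition}
For $\eps\ge0$, the \emph{price of peak age optimality} of an instance is
\[
\beta(\eps)=\inf\left\{\frac{\Aa(\mathcal{T})}{\Aas}:\frac{\Ap(\mathcal{T})}{\Aps}\le1+\eps\right\},
\]
where $\mathcal{T}$ ranges over $\mathbb{T}$.
\end{definition}
\end{framed}

\subsection{Randomized Trajectories}
A randomized trajectory is an irreducible Markov chain $\mathbf{P}$ on $G$. Suppose its stationary distribution is $\pi$. Then almost surely it is peak age optimal and, by~\cite[Theorem 1]{ttm},
\begin{equation}
\label{eq:z}
a_i=z_{ii}/\pi_i,\qquad Z=(I-\mathbf{P}+\Pi)^{-1},
\end{equation}
where every row of $\Pi$ is $\pi$. We use the same notion of mixing time as~\cite{ttm}; see~\cite{lw}. The chain has mixing time at most $\HH$ if, from every initial distribution, some stopping rule of mean length at most $\HH$ stops with distribution exactly $\pi$. We call an instance \emph{$\HH$-mixing} if it has such a chain. In this notation, \cite{ttm} shows that $\beta(0)\le8\HH$ for $\HH\ge1$.

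\section{Lower Bounds}
\label{sec:lower}
Peak age depends only on where the agent spends its time. If many light terminals lie far from a heavy one, good peak age forces the agent to spend much of its time among them and little time in transit. It must then make long trips, and the heavy terminal ages during each of them. Average age alone would call for much rarer trips.

Fix a horizon $N$. An \emph{absence} of terminal $i$ is a maximal run of slots in $[1,N]$ with $m(t)\ne i$.
\begin{framed}
\begin{lemma}
\label{lem:abs}
If $K$ absences of terminals in a set $S$ have total length $U$, then
\[
\sum_{i\in S}\sum_{t=1}^NA_i(t)\ge\frac{U^2}{2K}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
The age is at least $s$ in the $s$th slot of an absence, so an absence of length $\ell$ contributes at least $\ell^2/2$. Apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{The Ring Graph}
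We read $\sqrt{\HH/\eps}$ as $\infty$ when $\eps=0$.
\begin{framed}
\begin{theorem}
\label{thm:ring}
There is an absolute constant $c_0>0$ such that, for all $\HH\ge16$ and $0\le\eps\le1$, some $\HH$-mixing instance on a ring has
\[
\beta(\eps)\ge c_0\min\{\HH,\sqrt{\HH/\eps}\}.
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $L=\max\{1,\lceil\eps\HH/16\rceil\}$, $\eta=2L/\HH$ and $p=(1-\eta)/2$. Then $\eta\le1/4$ and $3/8\le p\le1/2$. In clockwise order the ring consists of a terminal $r$, $L$ \emph{road} terminals, $L$ \emph{remote} terminals, and $L$ more road terminals. Set $w_i=\pi_i^2$, where $\pi_i$ is $p$ at $r$, $1/\HH$ on the roads, and $p/L$ at the remote terminals. Thus $\Aps=1$ and every $\pi_i$ is at least $1/\HH$.

\emph{Mixing time.} Let the chain move clockwise from $i$ with probability $1/(\HH\pi_i)$ and stay otherwise. Under $\pi$ every edge carries flow $1/\HH$, so $\pi$ is stationary. The mean holding times $\HH\pi_i$ sum to $\HH$, so every mean hitting time is at most $\HH$. Drawing a target from $\pi$ and stopping on reaching it shows that the instance is $\HH$-mixing.

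\emph{Optimal average age.} Make one lap every $T=4L\lceil\sqrt L\rceil$ slots and wait at $r$ between laps. Then $a_r\le1+(4L)^2/(2T)\le1+2\sqrt L$. The other terminals have age at most $T\le8L^{3/2}$ and total weight $p^2/L+\eta^2/(2L)\le1/L$. Hence $\Aas\le11\sqrt L$.

\emph{Trajectories with good peak age.} Suppose $\Ap\le1+\eps$. Let $\tau$ and $y$ be the fractions of time spent at road and at remote terminals. Since $(f_i-\pi_i)^2/f_i\ge f_i-2\pi_i$, identity~\eqref{eq:chi} gives
\[
\tau\le\eps+2\eta\le20L/\HH .
\]
By Cauchy--Schwarz, $2\ge\Ap\ge p^2/y$, so $y\ge p^2/2$.

Consider the absences of $r$ in which a remote terminal is visited. All but the first and last contain at least $2L$ road slots. There are therefore at most $10N/\HH+o(N)$ of them, and their total length is at least $yN-o(N)$. Lemma~\ref{lem:abs} gives $a_r\ge y^2\HH/20$, so $\Aa\ge p^6\HH/80$. Divide by $11\sqrt L$ and use $L\le2\max\{1,\eps\HH\}$.
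\end{IEEEproof}

\subsection{The Lollipop Graph}
The next example gives the exact constant in terms of the diameter. For $0<q<1$ and $\eps>0$, define
\begin{align}
\begin{aligned}
\label{eq:phi}
\Phi(q,\eps)=\ &\inf_{0<y<u<1} &&\frac{u^2}{u-y},\\
&\text{subject to}&&\frac{(1-q)^2}{1-u}+\frac{q^2}{y}\le1+\eps,
\end{aligned}
\end{align}
and
\begin{equation}
\label{eq:c}
c(\eps)=\sup_{0<q<1}\frac{1-q}{q}\,\Phi(q,\eps).
\end{equation}
Here $u$ will be the fraction of time spent on trips away from a heavy terminal, and $y$ the fraction spent at their destination.

\begin{framed}
\begin{lemma}
\label{lem:phi}
The function $\Phi(q,\cdot)$ is continuous, and
\begin{gather}
\max\Big\{\frac{q^2}{\eps},\frac{4q^2}{\eps+2q}\Big\}\le\Phi(q,\eps)\le\frac{4q^2}{\eps},\label{eq:phib}\\
\max\Big\{\frac1{4\eps},\frac1{1+\eps}\Big\}\le c(\eps)\le\frac1\eps.\label{eq:cb}
\end{gather}
Also, $c((1-\theta)\eps)\le(1+14\theta)c(\eps)$ for $0<\theta\le1/2$.
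\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:phi}.
\end{IEEEproof}

Let $D\ge2$, $0<q<1$, $p=1-q$ and $0<\eta\le1/D$. The \emph{lollipop instance} consists of a path $r,v_1,\ldots,v_{D-1}$ and a clique of $2D$ further terminals, all adjacent to $v_{D-1}$. It has $3D$ terminals and diameter $D$. The value of $\sqrt{w_i}$ is $p$ at $r$, $\eta/(D-1)$ at each $v_j$, and $q/(2D)$ in the clique. Thus $\Aps=(1+\eta)^2$.

\begin{framed}
\begin{theorem}
\label{thm:lolli}
The lollipop instance has
\begin{equation}
\label{eq:lopt}
\Aas\le pq\sqrt{8D}+C_q,
\end{equation}
where $C_q$ depends only on $q$. Every trajectory satisfies
\begin{equation}
\label{eq:prod}
\Ap\Aa\ge4p^2q^2(D-1),
\end{equation}
and every trajectory with $\Ap\le1+\eps'$ satisfies
\begin{equation}
\label{eq:llb}
\Aa\ge p^2(D-1)\,\Phi(q,\eps').
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Once every $T\ge4D$ slots, walk to the clique, visit all of it and return. Wait at $r$ otherwise. A trip takes $4D-1$ steps, so
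\[
\Aas\le p^2\Big(1+\frac{8D^2}{T}\Big)+\Big(\frac{q^2}{2D}+\frac{\eta^2}{D-1}\Big)\frac{T+1}{2}.
\]
Taking $T=\max\{4D,\lceil\sqrt{32}\,D^{3/2}p/q\rceil\}$ gives~\eqref{eq:lopt}.

Now take any trajectory, and let $y$ be its fraction of time in the clique. Let $K_N$ count the absences of $r$ that reach the clique, and pass to a subsequence on which $K_N/N\to\varphi$. All but two of these absences contain at least $2(D-1)$ slots at the terminals $v_j$. Put $u=y+2(D-1)\varphi$. The absences then have total length at least $uN-o(N)$, and $0<f_r\le1-u$. If $\varphi=0$, Lemma~\ref{lem:abs} gives $a_r=\infty$. Otherwise it gives
\[
a_r\ge\frac{u^2}{2\varphi}=(D-1)\frac{u^2}{u-y}.
\]
By Cauchy--Schwarz, $\Ap\ge p^2/(1-u)+q^2/y$. Since $\Aa\ge p^2a_r$, this proves~\eqref{eq:llb}. It also proves~\eqref{eq:prod}, because $u^2/(u-y)\ge4y$.
\end{IEEEproof}

\section{Matching Upper Bounds}
\label{sec:upper}
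We now repair the peak age of a trajectory that has good average age. Scale the weights so that $w_i=\pi_i^2$ and $\Aps=1$, and write $W=\sum_iw_i$.

Fix a periodic \emph{base trajectory} in $\mathbb{T}$, with period $N$, frequencies $f_i$, average ages $a_i$, and network average age $A_0$. We can take $A_0$ arbitrarily close to $\Aas$; see Appendix~\ref{pf:upper}. Let $r$ be a terminal with the smallest $a_i$. If the return times to $i$ within one period are $\Delta_1,\Delta_2,\ldots$, then
\begin{equation}
\label{eq:per}
a_i=\frac12+\frac1{2N}\sum_j\Delta_j^2\ \ge\ \frac1{2f_i}.
\end{equation}
Once $i$ has been visited, $d(i,m(t))\le A_i(t)$. Averaging the triangle inequality over time, and using $a_i\ge a_r\ge1$, we get
\begin{equation}
\label{eq:dist}
d(r,i)\le a_r+a_i,\qquad W\le Wa_r\le A_0 .
\end{equation}

\subsection{Inserting Loops}
A \emph{loop} is a walk $r=v_0,v_1,\ldots,v_\ell=r$ with $\ell\ge1$, together with a real duration of at least $1$ at each of $v_1,\ldots,v_\ell$. Its length is the sum of these durations. The \emph{idle loop} stays at $r$ for one slot. A \emph{plan} is a finite list of loops, with lengths $L_k$ and rates $\nu_k\ge0$. Its \emph{load} and \emph{second moment} are
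\[
\Lambda=\sum_k\nu_kL_k\qquad\text{and}\qquad J=\sum_k\nu_kL_k^2 .
\]
Its \emph{coverage} $g_i$ of terminal $i$ is the sum over $k$ of $\nu_k$ times the time that loop $k$ spends at $i$. All three quantities add when plans are combined.

\begin{framed}
\begin{lemma}
\label{lem:insert}
Let $0<\delta\le1$. For every plan with $\Lambda\le1+\delta$ there is a trajectory with
\[
\Ap\le(1+2\delta)\sum_i\frac{\pi_i^2}{g_i},\qquad \Aa\le\frac{14A_0}{\delta}+\frac{WJ}{2}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
We insert a Poisson number of loops whenever the base trajectory visits $r$. The mean of the inserted time gives the first term in the bound on $\Aa$, and its variance gives the second. See Appendix~\ref{pf:insert}.
\end{IEEEproof}

\subsection{Reduction to the Lollipop}
We split $\pi$ into \emph{pieces}, which are nonnegative vectors $\mu$ on $V$ of mass $|\mu|=\sum_i\mu_i$. The following definition says that a piece is no harder to serve than the clique of a lollipop at distance $h$.
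\begin{framed}
\begin{definition}
A piece $\mu$ has \emph{depth at most $h$} if, for all reals $0<y<u$, there is a plan with
\[
\Lambda\le|\mu|u,\quad\sum_{i:\mu_i>0}\frac{\mu_i^2}{g_i}\le\frac{|\mu|}{y},\quad J\le\frac{2h|\mu|u^2}{u-y}.
\]
\end{definition}
\end{framed}
Depth is bounded by distance. It can be smaller than distance, because time in transit may itself be spent at useful terminals.
\begin{framed}
\begin{lemma}
\label{lem:depth}
(a) A piece supported within distance $h\ge1$ of $r$ has depth at most $h$.

(b) Let $r=v_0,v_1,\ldots,v_\ell=r$ be a walk, and let $x_1,\ldots,x_\ell\ge0$ have sum $X>0$ and sum of squares $Q$. The piece $\mu_i=\frac1N\sum_{t\ge1:v_t=i}x_t$ has depth at most $\ell^2Q/(8X^2)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:depth}.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:upper}
Let $\eps>0$, $0<\theta\le1/2$ and $\xi=44(1+1/\eps)/\theta^2$. Every instance of diameter at most $D$ satisfies
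\begin{align}
\beta(\eps)&\le\frac{\rho}{2(1-\theta)^2\eps}+\xi,\label{eq:square}\\
\beta(\eps)&\le\frac{1+14\theta}{1-\theta}\,c(\eps)\sqrt{D/8}+\xi,\label{eq:diam}
\end{align}
where $\rho=\Aas/\Aps$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The excursions of the base trajectory from $r$ define pieces of $\pi$, and $A_0$ controls their depths. By a concavity argument, a piece of depth $\sigma^2D$ is no harder to serve than a fraction $\sigma$ of its mass placed at distance $D$, with the rest placed at $r$. This turns the instance into a lollipop. The full proof is in Appendix~\ref{pf:upper}.
\end{IEEEproof}

The coefficient $1/(2\eps)$ of $\rho$ in~\eqref{eq:square} is the best possible for every $\eps>0$. Indeed, take the lollipop with $\eta=1/D$ and let $D\to\infty$. Then $\rho\le(1+o(1))pq\sqrt{8D}$, while~\eqref{eq:phib} and Theorem~\ref{thm:lolli} give
\[
\beta(\eps)\ge(1-o(1))\frac{pq\sqrt{8D}}{2(\eps+2q)} .
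\]
The fixed parameter $q$ may be arbitrarily small.

\subsection{The Worst Case Price}
We first match Theorem~\ref{thm:ring}. When $\rho$ is small, \eqref{eq:square} gives a good trajectory. When $\rho$ is large, the random walk is already good.
\begin{framed}
\begin{theorem}
\label{thm:mix}
For $\HH\ge1$ and $0\le\eps\le1$, every $\HH$-mixing instance has
\[
\beta(\eps)\le\min\{2\HH,\ 27\sqrt{\HH/\eps}\}.
\]
Hence, uniformly over $\HH\ge16$ and $0\le\eps\le1$, the supremum of $\beta(\eps)$ over $\HH$-mixing instances is $\Theta(\min\{\HH,\sqrt{\HH/\eps}\})$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
We use the exit frequency identity of Lov\'asz and Winkler~\cite{lw}. Start the chain at $i$ and stop it with distribution $\pi$, after $h\le\HH$ steps on average. Let $x_j$ be the mean number of visits to $j$ strictly before stopping. Counting arrivals and departures gives $x(I-\mathbf{P})=e_i-\pi$. Since $x\Pi=h\pi$ and $\pi Z=\pi$, we obtain $x=e_iZ+(h-1)\pi$. As $x_i\le h$,
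\[
z_{ii}\le(1-\pi_i)h+\pi_i\le\HH .
\]
By~\eqref{eq:z} the chain has $\Aa\le\HH\Aps$. Therefore $\beta(\eps)\le\HH/\rho\le2\HH$.

For $0<\eps\le1$, take $\theta=1/2$ in~\eqref{eq:square}. With $\rho\ge1/2$ this gives $\beta(\eps)\le(2\rho+352)/\eps\le706\rho/\eps$. Multiplying by $\beta(\eps)\le\HH/\rho$ gives $\beta(\eps)^2\le706\HH/\eps$.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:diam}
(a) Fix $\eps>0$. As $D\to\infty$, the supremum of $\beta(\eps)$ over instances of diameter at most $D$ is
\[
(c(\eps)+o(1))\sqrt{D/8}.
\]
(b) Over the same instances, the supremum of
\[
\inf_{\mathcal{T}\in\mathbb{T}}\max\left\{\frac{\Ap(\mathcal{T})}{\Aps},\frac{\Aa(\mathcal{T})}{\Aas}\right\}
\]
is $(1+o(1))(D/8)^{1/4}$.

(c) Uniformly over $n\ge6$ and $\eps>0$, the supremum of $\beta(\eps)$ over instances with at most $n$ terminals is $\Theta(1+\sqrt n/\eps)$.
\end{theorem}
\end{framed}
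\begin{IEEEproof}
The lower bounds use Theorem~\ref{thm:lolli}. In (a) and (c) we take $1+\eps'=(1+\eps)(1+\eta)^2$.

(a) Fix $q$ and let $\eta=1/D$. By \eqref{eq:lopt}, \eqref{eq:llb} and the continuity of $\Phi(q,\cdot)$,
\[
\beta(\eps)\ge(1-o(1))\frac pq\,\Phi(q,\eps)\sqrt{D/8}.
\]
Now take the supremum over $q$. The upper bound is~\eqref{eq:diam} with $\theta=D^{-1/6}$.

(b) Let $q=1/2$ and $\eta=1/D$. By \eqref{eq:lopt} and \eqref{eq:prod}, the product of the two ratios is at least $(1-o(1))\sqrt{D/8}$ for every trajectory. For the upper bound, use \eqref{eq:cb} and \eqref{eq:diam} with $\eps=(D/8)^{1/4}$ and $\theta=D^{-1/12}$, for which $\xi=O(D^{1/6})$.

(c) Let $q=1/2$, $D=\lfloor n/3\rfloor$ and $\eta\to0$. Since $\Phi(1/2,\eps')\ge1/(4\eps')$, the supremum is $\Omega(\sqrt n/\eps)$. It is also at least $1$. The upper bound follows from \eqref{eq:cb} and \eqref{eq:diam} with $\theta=1/2$ and $D=n$.
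\end{IEEEproof}

\section{The Symmetric Setting}
\label{sec:sym}
With equal weights, any fixed slack in peak age makes the price bounded. Exact peak age optimality can still cost a factor of order $\HH$.
\begin{framed}
\begin{theorem}
\label{thm:sym}
Let $w_i=1$ for all $i\in V$. For $\eps>0$, every instance has $\beta(\eps)\le1+\lceil1/\eps\rceil$. The star on $n$ terminals is $n$-mixing and, as $n\to\infty$ with $\eps>0$ fixed, satisfies
\[
\beta(\eps)\ge(1-o(1))\frac{1+\eps}{2\eps},\qquad\beta(0)\ge(1-o(1))\frac n2 .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:sym}.
\end{IEEEproof}
By Theorems~\ref{thm:mix} and~\ref{thm:sym}, the best constant that can replace $8$ in the bound $\beta(0)\le8\HH$ lies between $1/2$ and $2$.

\section{Conclusion}
\label{sec:conclusion}
We studied the loss in average age that is forced by a constraint on peak age, for information gathering on undirected graphs. For a peak age slack of $0\le\eps\le1$, the worst case loss has order $\min\{\HH,\sqrt{\HH/\eps}\}$. The mixing time factor of~\cite{ttm} is therefore a cost of peak age optimality itself, and giving the agent memory cannot remove it. In terms of the diameter we found the worst case loss up to a factor $1+o(1)$ for each fixed $\eps>0$. The exact constants in terms of mixing time remain open, and we have not treated information dissemination.

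\appendix

\subsection{Proof of Lemma~\ref{lem:phi}}
\label{pf:phi}
Let $(y,u)$ be feasible in~\eqref{eq:phi}. Since $(1-q)^2/(1-u)+q^2/u\ge1$,
\[
\eps\ge q^2\Big(\frac1y-\frac1u\Big)\ge q^2\,\frac{u-y}{u^2}.
\]
Also $q^2/y\le1+\eps-(1-q)^2\le\eps+2q$, and $u^2/(u-y)\ge4y$. These give the two lower bounds in~\eqref{eq:phib}.

For the upper bound take $y=q^2/(q+\eps)$ and $u=\min\{q,2y\}$. The left side of the constraint is at most $(1-q)+(q+\eps)$, so this point is feasible. If $u=2y$, the objective is $4y\le4q^2/\eps$. Otherwise $\eps<q$, and the objective is $q(q+\eps)/\eps\le2q^2/\eps$.

The bounds~\eqref{eq:cb} follow from~\eqref{eq:phib}, using $q=1/2$ for the lower bound and $4q(1-q)\le1$ for the upper bound.

The objective and the constraint function in~\eqref{eq:phi} are convex in $(y,u)$. So $\Phi(q,\cdot)$ is finite and convex on $(0,\infty)$, and hence continuous. By~\eqref{eq:phib}, $\Phi(q,\eps/2)\le8\Phi(q,\eps)$. Therefore
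\begin{align*}
\Phi(q,(1-\theta)\eps)&\le(1-2\theta)\Phi(q,\eps)+2\theta\,\Phi(q,\eps/2)\\
&\le(1+14\theta)\Phi(q,\eps),
\end{align*}
which gives the last claim.

\subsection{Proof of Lemma~\ref{lem:insert}}
\label{pf:insert}
Add the idle loop at the rate that makes the load exactly $1+\delta$. This raises $J$ by at most $2$.

To execute a loop whose durations have partial sums $0=s_0<s_1<\cdots<s_\ell$, draw $\omega$ uniformly from $[0,1)$ and spend $\lfloor s_t+\omega\rfloor-\lfloor s_{t-1}+\omega\rfloor\ge1$ slots at $v_t$. This preserves all mean durations, and the total length has variance at most $1/4$. The rates sum to at most $2$, because all lengths are at least $1$. So the executed lengths $\tilde L_k$ satisfy
\[
J'\triangleq\sum_k\nu_k\mathbb{E}[\tilde L_k^2]\le J+3 .
\]

Follow the base trajectory. After each of its visits to $r$, let $R$ be the base return time to $r$ that has just ended. For each $k$, insert a Poisson number of copies of loop $k$, with mean $R\nu_k/\delta$. All random choices are independent. Put $\kappa=(1+2\delta)/\delta\le3/\delta$. One base period now lasts $\kappa N$ slots on average, of which at least $Ng_i/\delta$ are spent at $i$. By the strong law of large numbers, the new frequencies almost surely exist, are positive, and are at least $g_i/(1+2\delta)$. This proves the bound on peak age.

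To bound the age of $i$, count only its visits in the base trajectory, since further visits can only lower the age. Consider consecutive base visits to $i$, at base times $t$ and $t+\Delta_j$. Let $S_j$ be the sum of the base return times to $r$ that end in $[t,t+\Delta_j)$, and let $R_j$ be the first of them. Set $S_j=R_j=0$ if there are none. Then $S_j\le\Delta_j+R_j$.

Every return to $r$ belongs to exactly one index $j$. Summing over a period, and using~\eqref{eq:per} with $a_r\le a_i$, we get
\[
\sum_jS_j=N\qquad\text{and}\qquad\sum_jR_j^2\le\sum_j\Delta_j^2 .
\]
After the insertions, $\Delta_j$ becomes a random length $\tilde\Delta_j$. Its mean is $\Delta_j+(\kappa-1)S_j\le\kappa(\Delta_j+R_j)$. Its variance is $S_jJ'/\delta$, since the inserted time is compound Poisson. Thus
\[
\sum_j\mathbb{E}[\tilde\Delta_j^2]\le4\kappa^2\sum_j\Delta_j^2+\frac{NJ'}{\delta}.
\]
These lengths are independent and their distributions repeat with the period. By the strong law, the new average age of $i$ is almost surely at most
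\[
\frac12+\frac{\sum_j\mathbb{E}[\tilde\Delta_j^2]}{2\kappa N}\le\frac12+4\kappa\Big(a_i-\frac12\Big)+\frac{J'}{2\kappa\delta}.
\]
This is at most $12a_i/\delta+(J+3)/2$. Multiply by $w_i$, sum over $i$, and use $W\le A_0$. Almost every sample path is then a trajectory with the required properties.

\subsection{Proof of Lemma~\ref{lem:depth}}
\label{pf:depth}
(a) Put $L=2hu/(u-y)$. For each $i$ with $\mu_i>0$, take a shortest round trip from $r$ to $i$, or the idle loop if $i=r$. Its length is at most $2h$. Extend the duration at $i$ until the length is $L$, and use the rate $\mu_iu/L$. The loop spends at least $L-2h=Ly/u$ at $i$, so $g_i\ge\mu_iy$. Also $\Lambda=|\mu|u$ and $J=|\mu|uL$, as required.

(b) We use the following form of Cauchy--Schwarz:
\begin{equation}
\label{eq:sub}
\frac{(\sum_kb_k)^2}{\sum_kc_k}\le\sum_k\frac{b_k^2}{c_k}\qquad(c_k>0).
\end{equation}
Put $s=X^2/Q\le\ell$ and $h=\ell^2/(8s)$, and note that $|\mu|=X/N$. Let $\lambda\ge0$ be the smallest number for which
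\[
\frac{s+\lambda X}{\ell+\lambda X}\ge\frac yu .
\]
The plan has one loop, namely the given walk with duration $1+\lambda x_t$ at step $t$. Its length is $L=\ell+\lambda X$, and its rate is $\nu=|\mu|y/(s+\lambda X)$. The choice of $\lambda$ gives $\Lambda=\nu L\le|\mu|u$.

The function $x/(1+\lambda x)$ is concave. Jensen's inequality with weights $x_t/X$ gives
\[
\sum_t\frac{x_t^2}{1+\lambda x_t}\le\frac{Q}{1+\lambda Q/X}=\frac{X^2}{s+\lambda X}.
\]
Applying~\eqref{eq:sub} to the visits of each terminal,
\[
\sum_{i:\mu_i>0}\frac{\mu_i^2}{g_i}\le\sum_t\frac{(x_t/N)^2}{\nu(1+\lambda x_t)}\le\frac{|\mu|^2}{\nu(s+\lambda X)}=\frac{|\mu|}{y}.
\]

It remains to bound $J=\nu L^2$. If $\lambda=0$, then $J=8h|\mu|y$, and $4y\le u^2/(u-y)$. If $\lambda>0$, its defining inequality is tight, so $L=(\ell-s)u/(u-y)$ and $J=|\mu|uL$. Here $\ell-s\le\ell^2/(4s)=2h$. In both cases $J\le2h|\mu|u^2/(u-y)$.

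\subsection{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}
\textbf{Periodic base trajectories.} Take any trajectory with finite network average age $A$. There are infinitely many $T$ with $\sum_iw_iA_i(T)\le2A$. For a large such $T$, close the first $T$ slots with a shortest path back to $m(1)$, and repeat forever. For each terminal, the return times that were not already completed in $[1,T]$ have total length bounded independently of $T$. By~\eqref{eq:per}, the periodic trajectory has network average age at most $A+o(1)$. So $A_0$ can be taken arbitrarily close to $\Aas$.

\textbf{The pieces.} Call $i$ \emph{near} if $a_i\le A_0/(\theta W)$, and \emph{far} otherwise. By~\eqref{eq:dist}, $r$ is near. By Markov's inequality, the near terminals have total weight at least $(1-\theta)W$. Let $B=\sum_{i\text{ far}}w_i/f_i$. By~\eqref{eq:per},
\begin{equation}
\label{eq:amgm}
A_0\ge(1-\theta)Wa_r+\frac B2\ge\sqrt{2(1-\theta)Wa_rB}.
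\end{equation}

Let $\mu^0$ be the restriction of $\pi$ to the near terminals. By~\eqref{eq:dist} and Lemma~\ref{lem:depth}(a), its depth is at most $h_0=2A_0/(\theta W)$.

Cut one period of the base trajectory into closed walks at its visits to $r$. Set $x_t=\pi_{m(t)}/f_{m(t)}$ if $m(t)$ is far, and $x_t=0$ otherwise. Number by $k\ge1$ the closed walks that contain a far terminal. Lemma~\ref{lem:depth}(b) associates with each a piece $\mu^k$ and numbers $\ell_k,X_k,Q_k$. Terminal $i$ occupies $Nf_i$ slots of the period, so
\[
\sum_{k\ge0}\mu^k=\pi,\quad\frac1N\sum_{k\ge1}Q_k=B,\quad\frac1N\sum_{k\ge1}\ell_k^2\le2a_r .
\]
By the two parts of Lemma~\ref{lem:depth}, the piece $\mu^k$ has depth at most $\sigma_k^2D$ for $k\ge1$, where
\[
\sigma_k=\min\Big\{1,\ \frac{\ell_k\sqrt{Q_k}}{X_k\sqrt{8D}}\Big\}.
\]
Put $\sigma_0=0$ and $q=\sum_k|\mu^k|\sigma_k$. Then $0<|\mu^0|\le1-q$. The near terminals have total weight at most $|\mu^0|^2$, so
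\begin{equation}
\label{eq:q1}
\sqrt{(1-\theta)W}\le1-q .
\end{equation}
Since $|\mu^k|=X_k/N$, Cauchy--Schwarz gives
\[
q\sqrt{8D}\le\frac1N\sum_{k\ge1}\ell_k\sqrt{Q_k}\le\sqrt{2a_rB}.
\]
Combining this with~\eqref{eq:amgm},
\begin{equation}
\label{eq:q2}
q\sqrt{8D(1-\theta)W}\le A_0 .
\end{equation}

\textbf{The plan.} Let $\eps_1=(1-\theta)\eps$ and $\delta=\theta\eps/(2(1+\eps))$, so that $(1+2\delta)(1+\eps_1)\le1+\eps$. Suppose first that $q>0$, and let $(y,u)$ be any feasible point for $\Phi(q,\eps_1)$. Define
\begin{align*}
\zeta&=(1-q)/(1-u),\\
Y_k&=(1-\sigma_k)\zeta+\sigma_kq/y,\\
U_k&=(1-\sigma_k)\zeta+\sigma_kq/u .
\end{align*}
For $k\ge1$, take the plan for $\mu^k$ given by the definition of depth, with parameters $y_k=1/Y_k$ and $u_k=1/U_k$. For $\mu^0$, use $y_0=1/\zeta$ and $u_0=(1+\delta)/\zeta$. Combine all these plans. By~\eqref{eq:sub},
\[
\sum_i\frac{\pi_i^2}{g_i}\le\sum_{k\ge0}|\mu^k|Y_k=\frac{(1-q)^2}{1-u}+\frac{q^2}{y}\le1+\eps_1 .
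\]
By convexity, $1/U_k\le(1-\sigma_k)/\zeta+\sigma_ku/q$. Hence
\[
\Lambda\le(1+\delta)\sum_{k\ge0}\frac{|\mu^k|}{U_k}\le(1+\delta)\Big(\frac{1-q}{\zeta}+u\Big)=1+\delta .
\]

The function $F(U,Y)=U-U^2/Y$ is concave for $Y>0$, and $F(\zeta,\zeta)=0$. So for $k\ge1$,
\[
\frac{u_k-y_k}{u_k^2}=F(U_k,Y_k)\ge\sigma_kF\Big(\frac qu,\frac qy\Big)=\sigma_kq\,\frac{u-y}{u^2}.
\]
The pieces with $k\ge1$ therefore contribute to $J$ at most
\[
\sum_{k\ge1}\frac{2\sigma_k^2D|\mu^k|}{\sigma_kq}\cdot\frac{u^2}{u-y}=2D\,\frac{u^2}{u-y}.
\]
Since $|\mu^0|/\zeta\le1$, the piece $\mu^0$ contributes at most
\[
\frac{2h_0(1+\delta)^2}{\delta}\le\frac{16A_0}{\theta\delta W}.
\]
Lemma~\ref{lem:insert} now gives a trajectory with $\Ap\le1+\eps$ and
\[
\Aa\le WD\,\frac{u^2}{u-y}+\frac{22A_0}{\theta\delta}.
\]
Note that $22/(\theta\delta)=\xi$. Taking the infimum over $(y,u)$,
\begin{equation}
\label{eq:main}
\beta(\eps)\Aas\le WD\,\Phi(q,\eps_1)+\xi A_0 .
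\end{equation}
If $q=0$, then $\mu^0=\pi$. Its plan with $y_0=1$ and $u_0=1+\delta$ gives $\beta(\eps)\Aas\le\xi A_0$, so the first term in~\eqref{eq:main} is absent.

\textbf{The two bounds.} By \eqref{eq:phib} and \eqref{eq:q2},
\[
WD\,\Phi(q,\eps_1)\le\frac{4WDq^2}{\eps_1}\le\frac{A_0^2}{2(1-\theta)^2\eps}.
\]
By \eqref{eq:c}, \eqref{eq:q1}, \eqref{eq:q2} and Lemma~\ref{lem:phi},
\begin{align*}
WD\,\Phi(q,\eps_1)&\le c(\eps_1)\cdot\frac{\sqrt W}{1-q}\cdot q\sqrt{8DW}\cdot\sqrt{D/8}\\
&\le\frac{1+14\theta}{1-\theta}\,c(\eps)\sqrt{D/8}\;A_0 .
\end{align*}
Substitute each into~\eqref{eq:main} and let $A_0\to\Aas$, which equals $\rho$ in our normalization. This proves \eqref{eq:square} and \eqref{eq:diam}.

\subsection{Proof of Theorem~\ref{thm:sym}}
\label{pf:sym}
Here $\Aps=n^2$ and $\Aas\ge n^2/2$, by~\eqref{eq:known}. For an integer $s\ge1$, repeat a depth-first tour of a spanning tree, and wait $s-1$ extra slots at each terminal once per tour. The period is $T=n(s+1)-2$, and $f_i\ge s/T$. Hence
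\[
\Ap\le n^2\Big(1+\frac1s\Big),\qquad\Aa\le\frac{n(T+1)}2\le\frac{n^2(s+1)}{2}.
\]
Taking $s=\lceil1/\eps\rceil$ proves the upper bound. Taking $s=1$ shows that $\Aas\le n^2$.

On the star, let the chain move from the center to a uniformly random leaf. From a leaf, let it move to the center with probability $1/(n-1)$ and stay otherwise. Its stationary distribution is uniform. Run it until it is at the center. Then stop with probability $1/n$, and otherwise stop after one more step. The stopping distribution is uniform and the mean length is at most $n$, so the star is $n$-mixing.

Now let any trajectory on the star spend a fraction $\tau$ of its time at the center. Apart from initial ones, each absence of a leaf begins with a move from that leaf to the center. So the leaves have at most $\tau N+o(N)$ absences in $[1,N]$, of total length at least $(n-2)N$. By Lemma~\ref{lem:abs},
\[
\frac{\Aa}{\Aas}\ge\frac{(1-2/n)^2}{2\tau}.
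\]
Since $\Ap\ge(n-1)^2/(1-\tau)$, the constraint $\Ap\le(1+\eps)n^2$ forces $\tau\le(\eps+2/n)/(1+\eps)$. For $\eps=0$, identity~\eqref{eq:chi} forces $\tau=1/n$. This proves both lower bounds.

\end{document}
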